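# Learning Many Guesses at a Time: The Round Complexity of Parallel Equivalence Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In exact learning from equivalence queries, a learner proposes a hypothesis and receives a counterexample. If counterexamples are chosen symmetrically, for instance at random or first in some order, the optimal number of proper queries is proportional to the Littlestone dimension. We determine the number of rounds when the learner may submit $K$ hypotheses at once. For every finite class and every $K$, it is proportional to one plus Shelah's $(K+1)$-branching rank, a parameter from model theory whose two-branching case is the Littlestone dimension. In particular, $1+\log|\mathcal H|/\log(K+1)$ rounds always suffice, while some classes admit no speedup. We then study bandit feedback with $q$ labels, where a counterexample arrives without its correct label. For Littlestone dimension $d\ge5$, the worst-case number of rounds is $\Theta\big(d+d\log q/\log(1+K/q)\big)$. Once $K\ge q^2$, withholding the labels costs only a constant factor, for every class. For binary classes, the same rank also characterizes deterministic learning from smallest counterexamples.

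## 1 Introduction

Many systems are built by repeatedly proposing a candidate and examining a failure. A synthesizer sends a program to a verifier, or a developer releases a model and collects an error report. Equivalence queries (Angluin, 1988) are the standard abstraction of this loop. Often the main cost is the wait for feedback, and several candidates can be tested during the same wait.

The sequential problem is well understood. Suppose the learner is *proper*, meaning that it only proposes members of the class $\mathcal H$. A worst-case teacher can then force it to enumerate the class. Natural teachers, however, are *symmetric*: the choice of counterexample does not depend on which of two functions is the proposal and which is the target. Against such teachers, the optimal number of queries is of the order of the Littlestone dimension $\mathrm{Ldim}(\mathcal H)$ (Braverman et al., 2026).

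Less is known about the parallel problem, although its study goes back to Bshouty and Cleve (1992). Classical lower bounds limit the possible saving to a factor of about $\log K$. They do not say when that saving can be achieved. To our knowledge, the following question has remained open: *which classes can be learned in fewer rounds with $K$ queries per round, and by how much?* We answer it for symmetric teachers, up to universal constants, for every finite class and every $K$.

### 1.1 Our approach and results

Our learner draws its $K$ queries independently from a posterior over the target. The target and the queries are then $K+1$ exchangeable hypotheses. For each of them, consider the labeled counterexamples that would have been returned had it been the target. By symmetry, any two of these transcripts give different labels to a common point. Shelah's rank limits how many mutually contradictory transcripts can leave the problem as hard as before, so the actual transcript is likely to make progress. The minimax theorem then removes the prior.

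**Full feedback (Section 3).** Write $\mathrm{rk}_s$ for the $s$-branching rank. The optimal expected number of rounds lies between $\frac12(\mathrm{rk}_{K+1}+1)$ and $4(\mathrm{rk}_{K+1}+1)$. It is also at most $1+\log|\mathcal H|/\log(K+1)$, with an asymptotically optimal leading constant.

**Bandit feedback (Section 4).** Without labels, the worst-case speedup is linear in $K$ up to $K=q$, and then grows logarithmically in $K/q$ up to $K=q^2$. Beyond that point, the full-feedback characterization holds class by class.

**Deterministic learners (Section 5).** In general the learner must randomize. If the teacher returns the first disagreement in an announced order, a deterministic learner needs at most $\mathrm{rk}_{K+1}+1$ rounds. This is optimal up to a constant for every binary class.

All of our bounds count rounds. We do not claim computational efficiency.

### 1.2 Related work

One line of work restricts the teacher in the sequential model. Birkendorf et al. (2000) learn any finite class from $\log_2|\mathcal H|$ smallest counterexamples, and Angluin and Dohrn (2017) obtain a logarithmic bound for random counterexamples. Chase et al. (2024) improve the latter to $O(\mathrm{Ldim})$. Closest to our work, Braverman et al. (2026) introduce symmetric teachers and treat both full and bandit feedback using minimax arguments. The case $K=1$ of our problem is theirs, and we claim no novelty for it.

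A second line studies parallel exact learning against worst-case teachers, often with membership queries (Bshouty and Cleve, 1992; Balcázar et al., 1994; Bshouty, 1997). It gives algorithms for particular classes and lower bounds on the possible speedup. The rank we use is due to Shelah (1990, Chapter II). Chase and Freitag (2019) observed that its two-branching case is the Littlestone dimension. Our results give a learning interpretation to every finite branching factor.

A third line supplies our tools. Answering a mixed strategy with $K$ independent copies of itself, and analyzing the result by exchangeability, appears in committee selection (Cheng et al., 2020). Goel et al. (2026) apply this argument to the first disagreement times of policies. In these uses the draws are compared in a linear order. We replace the order by pairwise contradiction. Posterior sampling is due to Thompson (1933), and our entropy accounting is in the style of Russo and Van Roy (2016). Paying for unseen labels only when a dimension drops follows Auer and Long (1999). Linear functions over finite fields were used for bandit lower bounds by Long (2020).

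## 2 Problem Formulation

**Counterexample rules.** Let $\mathcal X$ be a countable domain, $\mathcal Y$ a set of $q\ge2$ labels, and $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ a finite nonempty class. A *symmetric rule* $\lambda$ assigns to every pair of functions $f,g$ a distribution
$$\lambda(\cdot\mid f,g)=\lambda(\cdot\mid g,f).$$
If $f\ne g$, it is supported on $\{x:f(x)\ne g(x)\}$. If $f=g$, it is the point mass on a special symbol $\bot$. Examples include sampling from a fixed distribution conditioned on disagreement, and returning the first disagreement in an enumeration of $\mathcal X$.

**Branching rank.** A *sample* $\sigma$ is a labeling of a finite subset of $\mathcal X$. For $V\subseteq\mathcal H$, let $V_\sigma$ be the set of members of $V$ that extend $\sigma$. Two samples *conflict* if they give different labels to a common point.

**Definition 1 (Shelah's rank).** Fix an integer $s\ge2$. Set $\mathrm{rk}_s(\emptyset)=-1$, and $\mathrm{rk}_s(V)\ge0$ for nonempty $V$. For $r\ge0$, declare $\mathrm{rk}_s(V)\ge r+1$ if there are $s$ pairwise conflicting samples $\sigma_1,\dots,\sigma_s$ with $\mathrm{rk}_s(V_{\sigma_i})\ge r$ for all $i$. The rank is the largest value obtained in this way.

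Equivalently, $\mathrm{rk}_s(V)$ is the largest depth of a *witness tree*. This is a complete $s$-ary tree with samples on its edges, in which sibling edges conflict. Each leaf carries a member of $V$ that extends every sample on its path.

The rank is nondecreasing in $V$ and nonincreasing in $s$, and $s^{\mathrm{rk}_s(V)}\le|V|$ for nonempty $V$. Moreover, $\mathrm{rk}_2=\mathrm{Ldim}$ (Littlestone, 1988; see Daniely et al., 2015, for several labels). Merging $j$ consecutive levels of a witness tree gives $\mathrm{rk}_{s^j}\ge\lfloor\mathrm{rk}_s/j\rfloor$. Hence
$$\mathrm{rk}_s(V)+1\le j\,\big(\mathrm{rk}_{s'}(V)+1\big)\qquad\text{whenever }2\le s'\le s^j.\tag{1}$$

### 2.1 Problem statement

A target $c\in\mathcal H$ is fixed in advance. Round $t$ has three steps.

1. The teacher announces a symmetric rule $\lambda_t$. It is chosen, possibly at random, from the public history alone.
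2. The learner submits $h_1,\dots,h_K\in\mathcal H$, with repetitions allowed.
3. The learner receives independent answers $x_i\sim\lambda_t(\cdot\mid h_i,c)$. Under *full feedback* it also receives the labels $c(x_i)$. Under *bandit feedback* it does not.

Let $N$ be the first round in which some query equals $c$.

**Problem 1 (Parallel round complexity).** Determine
$$\mathrm{Rounds}_K(\mathcal H)=\sup_{\text{teacher}}\ \inf_{\text{learner}}\ \max_{c\in\mathcal H}\ \mathbb E[N]$$
under full feedback, and its analogue $\mathrm{Rounds}^{\rm b}_K(\mathcal H)$ under bandit feedback.

The learner may randomize and may depend on the teacher's strategy. Some knowledge of the teacher is necessary. For the singletons on $n$ points, an unknown order that puts the target last forces $\Omega(n/K)$ rounds.

## 3 Parallel Learning with Full Feedback

### 3.1 First attempt: Tracking the Littlestone dimension

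One could submit $K$ copies of a good sequential query. Against a deterministic rule, all copies receive the same answer and nothing is gained. One could instead look for a varied batch that always lowers the Littlestone dimension by about $\log K$. Two classes of dimension $d$ show that this is not always possible.

The first is the cube $\{0,1\}^d$. If the teacher returns the first wrong coordinate, the best of $K$ random guesses reveals about $\log_2K$ new bits.

The second is the class $\mathcal P_{d,n}$ of binary $d\times n$ matrices with a single one in each row, where $n\ge2$. Suppose the teacher scans row by row and $n$ is much larger than $K$. Then a round typically reveals only one row.

The relevant difference is how widely the two classes branch, which the Littlestone dimension does not record.

### 3.2 Progress from conflicting transcripts

#### 3.2.1 The counterexample table

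**Definition 2 (Counterexample table).** Fix a distribution $p$ on $\mathcal H$ and a symmetric rule $\lambda$. Draw $h_0,\dots,h_K$ independently from $p$. For each pair $i<j$, independently draw $x_{ij}=x_{ji}\sim\lambda(\cdot\mid h_i,h_j)$. An index $j$ is *matched* if $h_j=h_i$ for some $i\ne j$. For unmatched $j$, let $X_j=\{x_{ij}:i\ne j\}$, and let $\sigma_j$ be the restriction of $h_j$ to $X_j$.

Row $0$ of the table describes a round with target $h_0$ and queries $h_1,\dots,h_K$. The other rows are used only in the analysis. Since $\lambda$ is symmetric, the law of the table is invariant under permutations of the indices.

**Lemma 3.1 (One round of progress).** Suppose $p$ is supported on $V\subseteq\mathcal H$.

(a) For every $s\ge2$,
$$\Pr\big[0\text{ is unmatched and }\mathrm{rk}_s(V_{\sigma_0})=\mathrm{rk}_s(V)\big]\le\frac{s-1}{K+1}.$$

(b) Put $n_j=|V_{\sigma_j}|$ for unmatched $j$, and $n_j=1/(K+1)$ for matched $j$. Then $\mathbb E\ln n_0\le\ln|V|-\ln(K+1)$.

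*Proof.* If $i\ne j$ are unmatched, then $\sigma_i$ and $\sigma_j$ conflict at $x_{ij}$. By Definition 1, at most $s-1$ of these samples preserve the rank of $V$. Exchangeability gives (a).

The sets $V_{\sigma_j}$ are also disjoint, and none contains a hypothesis whose index is matched. The matched indices contribute at most $1$ in total, so $\sum_jn_j\le|V|$. Thus $\mathbb En_0\le|V|/(K+1)$, and Jensen's inequality gives (b). ∎

#### 3.2.2 Algorithm and guarantees

> **Algorithm 1: Batched posterior sampling**
>
> **Input:** a prior $p_0$ on $\mathcal H$. In round $t=1,2,\dots$:
>
> 1. Submit $K$ independent draws $h_1,\dots,h_K$ from $p_{t-1}$. Stop if one is correct.
> 2. Set $p_t(h)\propto p_{t-1}(h)\prod_i\lambda_t(x_i\mid h_i,h)$. Under full feedback, also set $p_t(h)=0$ if $h$ contradicts a returned label.
> 3. If all weights vanish, let $p_t$ be uniform on the hypotheses not yet queried.

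Step 3 matters only for targets outside the support of $p_0$. Every round queries a new hypothesis, so $N\le|\mathcal H|$ always.

**Lemma 3.2 (Removing the prior).** Fix a teacher and a feedback model. Suppose that, for every $p_0$, Algorithm 1 has $\mathbb EN\le B$ when $c\sim p_0$. Then for every $\eta>0$, some random choice of $p_0$ gives $\mathbb EN\le B+\eta$ for every fixed target.

The two lemmas give the upper bounds in our main theorem. Its proof is in Appendix A.

**Theorem 3.3 (Round complexity with full feedback).** For every finite class $\mathcal H$ and every $K\ge1$,
$$\tfrac12\big(\mathrm{rk}_{K+1}(\mathcal H)+1\big)\le\mathrm{Rounds}_K(\mathcal H)\le4\big(\mathrm{rk}_{K+1}(\mathcal H)+1\big).$$
Moreover,
$$\frac{\mathrm{Ldim}(\mathcal H)+1}{\log_2K+3}\le\mathrm{Rounds}_K(\mathcal H)\le1+\frac{\log_2|\mathcal H|}{\log_2(K+1)}.$$

**Classes with the largest speedup.** The second pair of bounds matches up to constants whenever $\mathrm{Ldim}(\mathcal H)=\Theta(\log|\mathcal H|)$. For the cube, the leading constants also match when $K\to\infty$ and $d/\log K\to\infty$.

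Both quantities are $\Theta(n^2)$ for halfspaces on $\{0,1\}^n$ (Maass and Turán, 1994). Both are $\Theta(n\log n)$ for deterministic automata with at most $n$ states over a binary alphabet (Ishigami and Tani, 1997). With $K=n^{\Theta(1)}$, these classes therefore take $\Theta(n^2/\log n)$ and $\Theta(n)$ rounds, respectively.

**How much must the learner know?** For the rank bound, the current rule suffices. Apply the finite minimax theorem to the single round in Lemma 3.1(a). This gives a distribution over batches, depending only on $V$ and $\lambda_t$, that satisfies the same probability bound for every target in $V$.

### 3.3 A lower bound for every class

The lower bounds in Theorem 3.3 follow from the cases $s=K+1$ and $s=2$ of the next result.

**Proposition 3.4.** For every $\mathcal H$ and $s\ge2$, there is a fixed deterministic symmetric rule against which every learner, even an improper one, satisfies
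$$\max_c\mathbb EN\ge\frac{\mathrm{rk}_s(\mathcal H)+1}{g},\qquad g=\sum_{i\ge0}\min\{1,Ks^{-i}\}\le\log_sK+3.$$

For example, $\mathrm{rk}_n(\mathcal P_{d,n})=\mathrm{Ldim}(\mathcal P_{d,n})=d$ and $|\mathcal P_{d,n}|=n^d$. Consequently,
$$\mathrm{Rounds}_K(\mathcal P_{d,n})=\Theta\Big(1+d\min\Big\{1,\frac{\log n}{\log(K+1)}\Big\}\Big).$$
For this class, any batch size polynomial in $n$ saves only a constant factor.

## 4 Parallel Learning with Bandit Feedback

A learner with bandit feedback sees where each query failed, but not the correct label. It may therefore be unable to identify the subclass whose rank has dropped. We treat that subclass as a hidden variable. Throughout this section, let
$$\kappa=\ln(1+K/q).$$

### 4.1 Algorithm and guarantees

We again use Algorithm 1. The main step is to show that each round either has a good chance of lowering the rank of the hidden subclass, or reveals information about which subclass it is. Set
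$$b=\max\Big\{1,\Big\lfloor\Big(\frac K{60q}\Big)^{1/9}\Big\rfloor\Big\},\qquad s=b+1,\qquad\delta_0=\min\Big\{\frac18,\frac K{120q}\Big\}.\tag{2}$$

**Lemma 4.1 (Progress or information).** Consider a counterexample table. Let $U=u(h_0)$, where $u$ maps each hypothesis to a subclass containing it. Let $O_0$ be the multiset $\{(h_i,x_{0i}):i\ge1\}$. Let $\delta$ be the probability that $0$ is matched or $\mathrm{rk}_s(U_{\sigma_0})<\mathrm{rk}_s(U)$. Then
$$\delta\ge\delta_0\qquad\text{or}\qquad I(U;O_0)\ge\kappa/3000.$$

*Proof sketch.* If both quantities are small, a typical subclass remains plausible for many rows of the table, each with a rank-preserving labeling. No $s$ of these labelings conflict pairwise, so many pairs are compatible. A compatible pair gives the same label to its shared counterexample. A collision bound over the $q$ labels shows that this label often equals the true label of one of the two rows, which refutes the labeling of the other. Counting these refutations gives a contradiction. Appendix B.1 contains the full proof. ∎

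Each drop in rank adds $O(\log(qK))$ to the entropy of the hidden subclass. Comparing this with the information gained per round gives the following bound.

**Theorem 4.2 (Round complexity with bandit feedback).** There is a universal constant $C$ such that, for every finite class with $q$ labels and every $K\ge1$,
$$\mathrm{Rounds}^{\rm b}_K(\mathcal H)\le C\,\big(\mathrm{rk}_{1+\lceil K/q\rceil}(\mathcal H)+1\big)\Big(1+\frac{\ln q}{\kappa}\Big).$$

**Corollary 4.3.** If $K\ge q^2$, then $\mathrm{Rounds}^{\rm b}_K(\mathcal H)=\Theta(\mathrm{rk}_{K+1}(\mathcal H)+1)$ for every finite class.

*Proof.* Here $\kappa\ge\ln q$ and $(1+\lceil K/q\rceil)^2\ge K+1$, so (1) gives the upper bound. The fixed rule of Proposition 3.4 gives the lower bound. ∎

### 4.2 Lower bound for bandit feedback

The rank in Theorem 4.2 is at most the Littlestone dimension. The resulting bound is optimal in all three parameters.

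**Theorem 4.4.** There is a universal constant $c_0>0$ with the following property. For all $d\ge5$, $q\ge2$ and $K\ge1$, some class with at most $q$ labels and $\mathrm{Ldim}(\mathcal H)\le d$ has
$$\mathrm{Rounds}^{\rm b}_K(\mathcal H)\ge c_0\,d\Big(1+\frac{\ln q}{\kappa}\Big).$$

The teacher in the proof hashes the hypotheses into about $\lceil K/q\rceil$ cells. Queries outside the target's cell reveal only information about that cell. Each query inside it reveals $O(1/q)$ further nats.

## 5 Extending to Deterministic Learners

Randomization is necessary in Theorem 3.3. For every $k$, there is a finite tournament in which any $k$ vertices are all beaten by some other vertex (Erdős, 1963). Take the singletons on its vertices, and let the rule return the losing vertex of each pair. This class has Littlestone dimension one. Yet the first $k$ queries of a deterministic learner can each be answered by its own vertex, consistently with a single target. More than $\lfloor k/K\rfloor$ rounds are needed.

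This obstruction disappears for smallest counterexamples. Call a teacher *ordered* if each announced rule returns the first disagreement in some enumeration of $\mathcal X$. Let $\mathrm{Rounds}^{\rm ord}_K$ be the full-feedback value of Problem 1 for deterministic ordered teachers and deterministic learners.

**Theorem 5.1.** For every finite binary class and every $K\ge1$,
$$\tfrac1{28}\big(\mathrm{rk}_{K+1}(\mathcal H)+1\big)\le\mathrm{Rounds}^{\rm ord}_K(\mathcal H)\le\mathrm{rk}_{K+1}(\mathcal H)+1.$$

The lower bound does not follow from Proposition 3.4. An ordered teacher must use the same list for every pair of functions, so a point meant for one branch of the witness tree can reveal information about another. Appendix C controls this loss with a subadditive potential.

## 6 Conclusion

For symmetric teachers, Shelah's $(K+1)$-branching rank characterizes the number of rounds needed with $K$ equivalence queries per round. The characterization persists without labels once $K\ge q^2$. For smaller batches, we determined the worst-case cost of missing labels.

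Three questions remain. The first is to characterize bandit feedback class by class when $K$ is at most of order $q$. The second is whether randomization can improve on Theorem 5.1 by more than a constant factor. The third is to attain the optimal number of rounds in polynomial time for natural classes such as automata.

## A Proofs from the Full-Feedback Section

### A.1 Proof of Lemma 3.2

Each prior gives a vector $(\mathbb E[N\mid c])_{c\in\mathcal H}$ with entries at most $|\mathcal H|$. Every point in the convex hull $\mathcal C$ of these vectors is achieved by choosing the prior at random.

Suppose $\mathcal C$ misses the open convex set $(-\infty,B+\eta)^{\mathcal H}$. A separating hyperplane has a nonnegative normal, which we scale to a distribution $p$. Then $\langle p,v\rangle\ge B+\eta$ for all $v\in\mathcal C$. This contradicts the assumed guarantee for the prior $p$. ∎

### A.2 Proof of Proposition 3.4

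**Step 1 (Define the rule).** Take a witness tree of depth $R=\mathrm{rk}_s(\mathcal H)$. Every function has a path from the root: follow the edge whose sample the function extends, and stop if there is none. The edge is unique because siblings conflict.

Given distinct functions $f$ and $f'$, let $u$ be the last node common to their paths. Fix an enumeration of $\mathcal X$ and answer as follows.

- If both paths continue, return the first point where the two edge samples conflict.
- If exactly one continues, return the first point of its edge sample that the other function violates.
- Otherwise, return the first disagreement between $f$ and $f'$.

This rule is symmetric and always returns a disagreement.

**Step 2 (Bound the progress per round).** Let the target be the hypothesis at a uniformly random leaf. In round $t$, let $J_t$ be the largest depth of a node shared by the paths of the target and a query. Put $D_0=0$ and $D_t=\max\{D_{t-1},J_t+1\}$.

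As long as $D_t\le R$, also reveal the target's node at depth $D_t$. Given the queries, this node determines all answers and labels so far, as well as $D_1,\dots,D_t$. The target therefore remains uniform on the leaves below it.

A query shares $i$ further edges with the target with conditional probability at most $s^{-i}$. Hence
$$\Pr[D_t-D_{t-1}>i\mid\text{past}]\le\min\{1,Ks^{-i}\},$$
and the expected increment is at most $g$.

A correct query forces $D_t=R+1$. Summing the increments until this value is first reached gives $R+1\le g\,\mathbb EN$. Finally, the sum defining $g$ has $\lfloor\log_sK\rfloor+1$ terms equal to one, and the rest total less than two. ∎

### A.3 Proof of Theorem 3.3

The lower bounds follow from Proposition 3.4, where $g=2$ for $s=K+1$.

For the upper bounds, Lemma 3.2 lets us assume that $c\sim p_0$. Given the history and the announced rule, the target and the queries are independent draws from the posterior. The round is therefore distributed as row $0$ of a counterexample table. Let $V$ be the set of hypotheses consistent with all labels received. It contains the target and the support of the posterior.

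**The rank bound.** Take $s=\lceil\sqrt{K+1}\rceil$, so that $(s-1)/(K+1)\le1/2$. By Lemma 3.1(a), each round ends the game or lowers $\mathrm{rk}_s(V)$ with conditional probability at least $1/2$. At most $\mathrm{rk}_s(\mathcal H)+1$ rounds can do so. With (1), this gives
$$\mathbb EN\le2\big(\mathrm{rk}_s(\mathcal H)+1\big)\le4\big(\mathrm{rk}_{K+1}(\mathcal H)+1\big).$$

**The counting bound.** Use the potential $\ln|V|$, and set it to $-\ln(K+1)$ when the game ends. By Lemma 3.1(b), it falls by at least $\ln(K+1)$ per round in conditional expectation. Its total decrease is $\ln|\mathcal H|+\ln(K+1)$. Since $N$ is bounded, summing over rounds proves the claim. ∎

## B Proofs from the Bandit Section

We use the theorem of Motzkin and Straus (1965) in the following form. If a finite graph has no clique of size $b+1$, then all nonnegative vertex weights satisfy
$$\sum_{(v,v')\text{ nonadjacent}}w_vw_{v'}\ge\frac1b\Big(\sum_vw_v\Big)^2.\tag{3}$$
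The sum is over ordered pairs and includes $v=v'$.

### B.1 Proof of Lemma 4.1

Assume $\delta<\delta_0$. Write $I=I(U;O_0)$, and let $\mu$ be the law of $U$.

**Step 1 (Handle a posterior that is far from the prior).** Define
$$\Delta=\mathbb E\sum_u\big(\Pr[U=u\mid O_0]-b\,\mu(u)\big)_+.$$
Suppose $\Delta\ge1/8$. The joint law of $(U,O_0)$ is at total variation distance at least $\Delta$ from the product of its marginals. Pinsker's inequality gives $I\ge1/32$.

The likelihood ratio between these two laws exceeds $b$ on a set of joint probability at least $\Delta$. The negative terms in a relative entropy sum to at least $-1$. Thus $I\ge(\ln b)/8-1$, and so $\ln b\le8(I+1)\le264I$.

Since $K/q<60(2b)^9$, we obtain $\kappa\le11+9\ln b\le3000I$, as required. From now on, assume $\Delta<1/8$.

**Step 2 (Weight the rank-preserving labelings).** For a nonempty subclass $u$ and a finite set $Z\subseteq\mathcal X$, let
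$$T_u(Z)=\{\sigma:Z\to\mathcal Y\ :\ \mathrm{rk}_s(u_\sigma)=\mathrm{rk}_s(u)\}.$$
Distinct labelings of $Z$ conflict, so $|T_u(Z)|\le s-1=b$.

Let $O_j$ be the multiset $\{(h_i,x_{ij}):i\ne j\}$. It determines whether $j$ is matched. For an unmatched observation $o$, put
$$\pi_o(u,\sigma)=\Pr[U=u,\ \sigma_0=\sigma\mid O_0=o].$$
For unmatched $j$, for $u$ in the support of $\mu$, and for $\sigma\in T_u(X_j)$, define
$$w_j(u,\sigma)=\min\big\{b,\ \pi_{O_j}(u,\sigma)/\mu(u)\big\}.$$
All other weights are zero. In particular, $\sum_\sigma w_j(u,\sigma)\le b^2$.

Let $m=\mathbb E\sum_{u,\sigma}\mu(u)w_0(u,\sigma)$. Without the truncation at $b$, this would equal $1-\delta$. Truncation removes at most $\Delta$, because $\sum_i(a_i-z)_+\le(\sum_ia_i-z)_+$ for nonnegative numbers. Hence $m\ge3/4$.

**Step 3 (Find compatible pairs).** Fix the table and $u$. Form a graph on the pairs $(j,\sigma)$ with $j$ unmatched and $\sigma\in T_u(X_j)$, joining two pairs when their samples conflict. By the definition of rank, it has no clique of size $b+1$. Define
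$$\Omega=\mathbb E\sum_u\mu(u)\sum_{\sigma,\sigma'\text{ not in conflict}}w_0(u,\sigma)\,w_1(u,\sigma').$$
Two vertices with the same index $j$ are nonadjacent only if they are equal. Apply (3), average over $u$ and the table, and use Jensen's inequality and exchangeability. This gives
$$\frac{(K+1)^2m^2}{b}\le(K+1)\,bm+(K+1)K\,\Omega.$$
By (2), $b^2\le(K+1)/2$. Therefore
$$\Omega\ge\frac{m(m-1/2)}b\ge\frac3{16b}.\tag{4}$$

**Step 4 (Find collisions with the true label).** Say that an index $i\ne j$ *refutes* a labeling $\sigma$ of $X_j$ if $\sigma(x_{ij})=h_i(x_{ij})$. The true labeling $\sigma_j$ is never refuted. Hence neither is any labeling with positive weight $w_j$.

If $1$ is unmatched, let
$$L(u)=\big\{\sigma'(x_{01}):\ \sigma'\in T_u(X_1),\text{ and no }i\ge2\text{ refutes }\sigma'\big\}.$$
Otherwise let $L(u)=\emptyset$. For each label $y$, define
$$a(y)=\sum_{u,\sigma}\mu(u)\,w_0(u,\sigma)\,\mathbf 1\{\sigma(x_{01})=y,\ y\in L(u)\}.$$
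When $0$ is matched, $a$ is zero. Below, terms involving $h_0(x_{01})$ are read as zero if $x_{01}=\bot$.

If a pair $(\sigma,\sigma')$ contributes to $\Omega$, then $\sigma(x_{01})=\sigma'(x_{01})\in L(u)$. Since $\sum_{\sigma'}w_1(u,\sigma')\le b^2$, inequality (4) gives
$$\mathbb E\sum_ya(y)\ge\frac3{16b^3}.$$

Let $\mathcal G$ consist of the ordered list $(h_i,x_{0i})_{i\ge1}$ together with $(x_{1i})_{i\ge2}$. It determines the function $a$. Moreover, $h_0$ has the same conditional law given $\mathcal G$ as given $O_0$. Indeed, the pairs in the list are i.i.d. given $h_0$, so their order carries no information, and the extra points are generated from the queries alone.

On the event that $0$ is unmatched, the definition of $w_0$ therefore gives $a(y)\le\Pr[h_0(x_{01})=y\mid\mathcal G]$. By Cauchy–Schwarz and Jensen's inequality,
$$\mathbb E\,a\big(h_0(x_{01})\big)\ge\mathbb E\sum_ya(y)^2\ge\frac1q\Big(\frac3{16b^3}\Big)^2.\tag{5}$$

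**Step 5 (Count refutations).** Let
$$\rho=\mathbb E\Big[\mathbf 1\{1\text{ is unmatched}\}\sum_u\mu(u)\,\big|\{\sigma'\in T_u(X_1):\sigma'\text{ is refuted}\}\big|\Big].$$
Then $\rho\le b$.

If $h_0(x_{01})\in L(u)$, some member of $T_u(X_1)$ is refuted by index $0$ and by no other index. The $K$ indices other than $1$ are exchangeable, and a labeling has at most one sole refuter. Hence
$$\mathbb E\,\mu\{u:h_0(x_{01})\in L(u)\}\le\rho/K.$$
The left side of (5) is thus at most $b^2\rho/K$, and we conclude that
$$\rho\ge\frac K{30\,q\,b^8}.\tag{6}$$

If $K\ge60q$, then $b^9\le K/(60q)$, so (6) gives $\rho\ge2b$. This is impossible. Therefore $K<60q$, $b=1$, and $\rho\ge K/(30q)\ge4\delta$.

Let $B$ be the set of pairs $(u,o)$ such that $o$ is unmatched and $T_u(X_0)$ contains a refuted labeling. Both $X_0$ and the refutations are determined by $o$. Since $|T_u(X_0)|\le1$, the product of the marginals of $(U,O_0)$ gives $B$ probability exactly $\rho$.

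Under the joint law, $B$ implies $\sigma_0\notin T_U(X_0)$. Its joint probability $z$ therefore satisfies $z\le\delta\le\rho/4$. By data processing,
$$I\ge z\ln\frac z\rho-z+\rho\ge\rho\Big(\frac34-\frac{\ln4}4\Big)\ge\frac{2\rho}5\ge\frac K{75q}\ge\frac\kappa{75}.$$
This proves the lemma. ∎

### B.2 Proof of Theorem 4.2

By Lemma 3.2, assume $c\sim p_0$. Use the parameters in (2), and let $R=\mathrm{rk}_s(\mathcal H)$.

**Step 1 (Define the hidden subclass).** Start with $U_0=\mathcal H$. After a nonfinal round $t$, restrict $U_{t-1}$ successively by the true labels of $x_1,\dots,x_K$. If the rank never drops, set $U_t=U_{t-1}$. Otherwise let $U_t$ be the first of these restrictions that has lower rank.

The subclass $U_t$ contains $c$ and is determined by $c$ and the history. It changes at most $R$ times. Given $U_{t-1}$ and the answers, a change has at most $Kbq$ possible outcomes. There are $K$ positions for the first drop, at most $b$ rank-preserving labelings before that position, and $q$ labels at it.

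Condition on the history up to the announcement in round $t$. Let $\delta_t$ and $I_t$ be the two quantities in Lemma 4.1 for $U=U_{t-1}$. In every round that is played,
$$1\le\frac{\delta_t}{\delta_0}+\frac{3000\,I_t}\kappa.\tag{7}$$
There are at most $R$ changes and one final round, so
$$\mathbb E\sum_{t\le N}\delta_t\le R+1.\tag{8}$$

**Step 2 (Bound the total information).** Track the posterior entropy of the hidden subclass, and set it to zero when the game ends. It starts at zero. The observations in round $t$ lower the expected entropy of $U_{t-1}$ by $I_t$.

Replacing $U_{t-1}$ by $U_t$ adds at most the conditional entropy of $U_t$ given $U_{t-1}$ and the history. To bound this, fix $\varepsilon\le1/2$. Use the code that assigns probability $1-\varepsilon$ to no change and $\varepsilon/(Kbq)$ to each possible change. The added entropy is at most $2\varepsilon$ plus $\ln(Kbq/\varepsilon)$ times the probability of a change. Summing over rounds gives
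$$\mathbb E\sum_{t\le N}I_t\le2\varepsilon\,\mathbb EN+R\ln\frac{Kbq}\varepsilon.\tag{9}$$

**Step 3 (Combine the bounds).** Take $\varepsilon=1/(24000q)$. Since $\kappa\ge1/(2q)$, we have $6000\varepsilon/\kappa\le1/2$. Summing (7) and applying (8) and (9) yields
$$\mathbb EN\le\frac{2(R+1)}{\delta_0}+\frac{6000R}\kappa\ln(24000\,Kbq^2).$$
Now $1/\delta_0\le8+120/\kappa$, $b\le K$, and $\ln K\le\ln q+\kappa$. Thus
$$\mathbb EN=O\big((R+1)(1+\ln q/\kappa)\big).$$
Finally, $1+\lceil K/q\rceil\le2+60s^9\le s^{15}$. By (1), $R+1\le15\big(\mathrm{rk}_{1+\lceil K/q\rceil}(\mathcal H)+1\big)$. ∎

### B.3 Proof of Theorem 4.4

By Proposition 3.4, the binary class $\mathcal P_{d,K+1}$ requires $\Omega(d)$ rounds. It remains to obtain $\Omega(d\ln q/\kappa)$. Rounding $q$ down to a power of two changes this expression by at most a constant factor, so assume that $q$ is a power of two. We may also assume $K\le q^2$, since otherwise $\ln q/\kappa\le1$.

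**Step 1 (Define the class and the teacher).** Let $\mathcal H$ be the linear functions from $\mathcal X=\mathbb F_q^d$ to $\mathbb F_q$. Every nonempty version space is an affine subspace, and labeling a point of disagreement lowers its dimension. Hence $\mathrm{Ldim}(\mathcal H)\le d$.

Fix a nonzero $\mathbb F_2$-linear map $\beta:\mathbb F_q\to\mathbb F_2$, and let $\ell=\max\{0,\lceil\log_2(K/q)\rceil\}$. In each round, the teacher announces fresh uniform points $z_1,\dots,z_\ell\in\mathcal X$. The *cell* of $h$ is the vector $(\beta(h(z_j)))_{j\le\ell}$.

For two functions in different cells, the rule returns $z_j$ for the first coordinate $j$ where the cells differ. For distinct functions in the same cell, it returns a uniform point of disagreement. This rule is symmetric.

**Step 2 (Identify the posterior).** Draw $c$ uniformly, and also reveal its cell after each round. Any two distinct linear functions disagree on exactly $(1-1/q)|\mathcal X|$ points. All targets consistent with the enlarged history therefore have the same likelihood. The posterior is uniform on a set $V_t$, and $|V_N|=1$.

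**Step 3 (Bound the information per round).** Consider a round that starts from a set $V$ with $|V|\ge q^4$. Let $P_e$ be the fraction of $V$ in cell $e$. Distinct hypotheses share a cell with probability $2^{-\ell}$, so
$$\mathbb E\sum_e(P_e-2^{-\ell})^2\le1/|V|,\qquad\text{and hence}\qquad\mathbb E\max_eP_e\le2^{-\ell}+q^{-2}.$$
The number $n$ of queries in the target's cell thus satisfies $\mathbb En\le K(2^{-\ell}+q^{-2})\le2\min\{K,q\}$.

Condition on the announced points and the queries. We split the information about $c$ into three parts.

- The cell has entropy at most $\ell\ln2$.
- Let $Z=c$ if $c$ is queried, and $Z=\text{none}$ otherwise. Its entropy is at most $K(\ln|V|+1)/|V|\le2K/\sqrt{|V|}\le2\min\{1,K/q\}$.
- Given the cell and $Z=\text{none}$, the answers to queries outside the cell are determined. Given also $c$, the other $n$ answers are independent, and each has relative entropy $\ln\frac q{q-1}\le2/q$ from the uniform law on $\mathcal X$. They carry at most $2n/q$ information. If $Z\ne\text{none}$, nothing remains to be learned.

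The expected decrease of $\ln|V|$ is therefore at most
$$\ell\ln2+6\min\{1,K/q\}\le11\kappa.$$
Initially $\ln|V_0|=d\ln q$. Summing until $|V_t|$ first falls below $q^4$, which happens by round $N$, gives
$$\mathbb EN\ge\frac{(d-4)\ln q}{11\kappa}.$$
Since $d\ge5$, this proves the theorem. ∎

## C Proof from the Deterministic Section

We prove Theorem 5.1. Given an enumeration of $\mathcal X$, a *prefix* is a labeling of an initial segment. Two prefixes conflict unless one extends the other.

### C.1 Upper bound

Let $V$ be the set of hypotheses consistent with the history. Choose $n$ so that the first $n$ points distinguish all members of $V$. Call a prefix $\sigma$ of length at most $n$ *full* if $\mathrm{rk}_{K+1}(V_\sigma)=\mathrm{rk}_{K+1}(V)$.

Maximal full prefixes conflict pairwise, so there are at most $K$ of them. For each one, the learner queries a member of $V$ that extends it.

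Suppose no query equals $c$. The longest full prefix $\sigma$ of $c$ then has length less than $n$. Some query extends $\sigma$, so its first disagreement with $c$ occurs after $\sigma$. That answer reveals a longer prefix of $c$, which is not full. Every nonfinal round therefore lowers the rank, and $N\le\mathrm{rk}_{K+1}(\mathcal H)+1$. ∎

### C.2 Lower bound

**Step 1 (Define the potential).** Put $A=3K$ and $s=A^2$. Take an $s$-ary witness tree of depth $R=\mathrm{rk}_s(\mathcal H)$, and identify its leaves with their hypotheses.

For a set $W$ of leaves, define $\psi_u(W)=\mathbf 1\{u\in W\}$ at a leaf $u$. At an internal node $u$ with children $v$, define
$$\psi_u(W)=\max\Big\{\max_v\psi_v(W),\ \frac1A\sum_v\psi_v(W)\Big\}.$$
Write $\psi$ for the value at the root. By induction, each $\psi_u$ is monotone and subadditive in $W$, and $\psi_u\le\psi$. The set of all leaves has potential $A^R$.

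**Step 2 (Choose the order).** Let $W$ be the set of leaves consistent with the history, and suppose $\Psi=\psi(W)>1$. Descend from the root through children of value $\Psi$ for as long as possible. This ends at an internal node $u$ whose children satisfy
$$\sum_v\psi_v(W)=3K\Psi.\tag{10}$$
For each pair of edges leaving $u$, choose a point where their samples conflict. The teacher lists these $n\le s^2$ points first.

Call a prefix $\sigma$ of length at most $n$ *heavy* if $\psi(W_\sigma)\ge\Psi/(2s^3)$, and *light* otherwise. We claim that there are more than $K$ maximal heavy prefixes.

Suppose not. Then at most $Kn$ heavy prefixes have length less than $n$, and each has two one-point extensions. So $W$ is covered by at most $2Kn$ light prefixes and at most $K$ heavy prefixes of length $n$. A prefix of length $n$ is consistent with leaves below at most one child of $u$. Subadditivity gives
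$$\sum_v\psi_v(W)\le K\Psi+2Kn\cdot s\cdot\frac\Psi{2s^3}\le2K\Psi,$$
which contradicts (10).

**Step 3 (Answer the batch).** Each query extends at most one maximal heavy prefix, so some heavy prefix $\sigma$ is extended by no query. All targets in $W_\sigma$ produce the same answers, and none of them has been queried. With these answers, the new potential is at least $\Psi/(2s^3)\ge\Psi A^{-7}$.

Against any deterministic learner, this can be repeated for $\lceil R/7\rceil$ rounds. Any leaf that remains afterward is a fixed target producing the whole transcript. Hence $N\ge1+R/7$ for that target.

Finally, $s\le(K+1)^4$, so (1) gives $\mathrm{rk}_{K+1}(\mathcal H)+1\le4(R+1)\le28N$. ∎
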